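\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Existence Proof for Wasserstein Archetypal Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis fits a probability measure, in the 2-Wasserstein metric, by the uniform measure on a convex polytope with at most $k$ vertices. Craig, Osting, Wang, and Xu proved that a best fit exists for absolutely continuous measures in the plane, and they left higher dimensions open.

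We give a short proof of their theorem that works unchanged in every dimension. A minimizing sequence converges, along a subsequence, to the image of a uniform measure on a nondegenerate polytope under an affine map. A first variation of this map, computed along two couplings, shows that the map is invertible. No description of collapsed polytopes and no optimal transport maps are needed.
\end{abstract}

\maketitle

\section{Introduction}

Archetypal analysis, which goes back to Cutler and Breiman \cite{CB}, represents a data distribution on $\R^d$ by a convex polytope whose vertices serve as extreme examples of the data. Craig, Osting, Wang, and Xu \cite{COWX} proposed to choose the polytope by minimizing the Wasserstein distance from the data distribution to the uniform measure on the polytope. It is not evident that this minimum is attained, because the polytopes in a minimizing sequence may flatten. The main theorem of \cite{COWX} shows that it is attained in dimensions one and two. The purpose of this paper is to prove that theorem more simply.

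\subsection{Main results}
We write $\cP_2(\R^d)$ for the Borel probability measures $\mu$ with $M_2(\mu):=\int|x|^2\,d\mu<\infty$, and $\cP_{2,ac}(\R^d)$ for those that also have a Lebesgue density. The 2-Wasserstein metric is given by
\begin{equation}\label{W2}
W_2^2(\mu,\nu)=\inf\left\{\E|X-Z|^2 \colon X\sim\mu,\ Z\sim\nu\right\}.
\end{equation}
For $k\geq d+1$, let $S_k$ be the family of convex hulls of $k$ points of $\R^d$ that have nonempty interior, and let $u_\Omega=1_\Omega/|\Omega|$ be the uniform probability measure on $\Omega\in S_k$. \emph{Wasserstein archetypal analysis} is the problem
\begin{equation}\label{WAA}\tag{WAA}
\min_{\Omega\in S_k} W_2(\mu,u_\Omega).
\end{equation}

\begin{theorem}[Existence of a minimizer]\label{t:main}
Let $k\geq d+1$.
\begin{enumerate}[(i)]
\item Suppose $d=1$ and $\mu\in\cP_2(\R)$ is not a Dirac mass, and let $Q$ be its quantile function. Then \eqref{WAA} has exactly one solution, namely $[a,b]$ with
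\[
a=4C_0-6C_1,\quad b=6C_1-2C_0,\qquad C_0=\int_0^1Q(s)\,ds,\quad C_1=\int_0^1sQ(s)\,ds.
\]
\item Suppose $d\geq2$ and $\mu\in\cP_{2,ac}(\R^d)$. Then \eqref{WAA} has a solution.
\end{enumerate}
\end{theorem}

For $d\leq2$ this is \cite[Theorem 1.1]{COWX}, where part (i) is attributed to Cuesta-Albertos, Matr\'an, and Rodr\'iguez-Rodr\'iguez \cite{CMR02}. For $d\geq3$ it answers the question raised in \cite[Remark 3.3]{COWX}.

\begin{remark}[Conventions in the statement]
Our wording differs from that of \cite{COWX} in three places, and each change is forced.

First, members of $S_k$ may have fewer than $k$ vertices, as they do in the proofs of \cite{COWX}. If exactly four vertices were required and $\mu$ were uniform on a triangle, the infimum would be zero and would not be attained. Second, a Dirac mass must be excluded in (i), for the same reason.

Third, $C_1$ is written in \cite{COWX} as $\int xF(x)\,d\mu(x)$, with $F$ the distribution function of $\mu$. This agrees with our $C_1$ provided that $F$ is given its midpoint value at each jump. For $\mu=(\delta_0+\delta_1)/2$, the right-continuous $F$ would give $[-1,2]$, whereas the solution is $[-1/4,5/4]$.
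\end{remark}

To our knowledge, the proof in \cite{COWX} is the only earlier proof of the planar case. It identifies the support of the limit of a minimizing sequence, using geometric estimates from \cite{CMR03,BH}, and sorts the possible limits by dimension. It then shows that a limit carried by a segment has a concave, piecewise linear density with at most $k$ vertices. Each kind of degenerate limit is excluded by building a thin polygon under the graph of such a density. In higher dimensions this construction can create too many vertices.

Our proof avoids these steps. We write each polytope as an affine image of a polytope lying between a fixed simplex and a fixed cube. The latter cannot flatten, so the limit is the image of some $u_K$, $K\in S_k$, under an affine map $T$. It remains to show that $T$ is invertible, and for this we vary $T$ and leave $K$ alone. Affine maps create no vertices, so no competitor has to be built by hand, and the rank of $T$ plays no role. If $T$ were singular, we could rearrange mass at no cost along the chords of $K$ that $T$ collapses. The increasing and the decreasing rearrangement would then both have zero first variation, whereas their first variations differ.

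Several ingredients come from earlier work. The plan of excluding a flat limit by a perturbation, by means of conditional distributions and inequality \eqref{positive} below, is that of \cite{COWX}, which adapts the treatment of general convex sets in \cite{CMR03}. Belili and Heinich \cite{BH} allow more general $\mu$ under a symmetry condition on the approximating class; as explained in \cite[Section 1.1]{COWX}, triangles violate that condition. Normalizing by a simplex of maximal volume is a classical device, and Proposition \ref{p:limit} is a variant of Macbeath's compactness theorem for affine classes of convex bodies \cite{Mac}. Rearranging a coupling along the fibers of a singular linear map is used for the Gromov--Wasserstein problem by Dumont, Lacombe, and Vialard \cite{DLV}. For the same problem, Huang, Sun, and Yang \cite[Appendix A]{HSY} show that, on almost every fiber, one of two conditional laws is a point mass, which is close to our last step. Our contribution is to treat the affine map as the unknown in \eqref{WAA}, so that these elementary tools suffice.

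Section \ref{s:prelim} lists the textbook facts that we use. Section \ref{s:exist} contains the proof, followed by three remarks on which it does not depend. Section \ref{s:disc} mentions some remaining questions.

\section{Preliminaries}\label{s:prelim}

We denote by $T\#\nu$ the law of $T(Y)$ when $Y\sim\nu$. If $K\in S_k$ and $T$ is an invertible affine map, then $T(K)\in S_k$ and $T\#u_K=u_{T(K)}$. \emph{Narrow} convergence means convergence of the integrals of all bounded continuous functions.

The infimum in \eqref{W2} is attained, and $W_2(\mu,\nu)\leq\liminf_n W_2(\mu,\nu_n)$ whenever $\nu_n\to\nu$ narrowly \cite[Theorem 4.1 and Remark 6.12]{V09}.

A probability measure on $\R$ with distribution function $F$ has the nondecreasing \emph{quantile function} $Q(s)=\inf\{z\colon F(z)\geq s\}$, $0<s<1$. The measure is the law of $Q(U)$ for $U$ uniform on $(0,1)$. For $\mu,\nu\in\cP_2(\R)$ we have \cite[Theorem 2.18]{V03}
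\begin{equation}\label{oned}
W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}.
\end{equation}
If a measure has a finite mean and is not a Dirac mass, then its quantile function satisfies
\begin{equation}\label{positive}
\int_0^1(2s-1)\,Q(s)\,ds=\int_0^1(2s-1)\left(Q(s)-Q(\tfrac12)\right)ds>0,
\end{equation}
because the second integrand is nonnegative and does not vanish almost everywhere.

Finally, for $d\geq2$ we write $x=(x',x_d)\in\R^{d-1}\times\R$. Given $X\sim\mu$, let $F(x',\cdot)$ and $q(x',\cdot)$ be the distribution function and the quantile function of a regular conditional law of $X_d$ given $X'=x'$. The function $q$ is Borel, since $q(x',s)\leq z$ exactly when $s\leq F(x',z)$. Conditioning on $X'$ shows that
\begin{equation}\label{resample}
(X',q(X',U))\sim\mu\qquad\text{if $U$ is uniform on $(0,1)$ and independent of $X'$.}
\end{equation}

\section{Existence of minimizers}\label{s:exist}

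We first describe the possible limits of a minimizing sequence.

\begin{proposition}[Limits are affine images]\label{p:limit}
Let $\Omega_n\in S_k$ satisfy $\sup_nM_2(u_{\Omega_n})<\infty$. Then there are $K\in S_k$ and an affine map $T\colon\R^d\to\R^d$, possibly singular, such that $u_{\Omega_n}\to T\#u_K$ narrowly along a subsequence.
\end{proposition}

\begin{proof}
Let $\Delta=\conv\{0,e_1,\dots,e_d\}$. Choose an invertible affine map $T_n$ such that $T_n(\Delta)$ has maximal volume among the simplices in $\Omega_n$, and put $K_n=T_n^{-1}(\Omega_n)$. Replacing the vertex $e_i$ of $\Delta$ by a point $y\in K_n$ gives a simplex in $K_n$ of volume $|y_i||\Delta|$, so $|y_i|\leq1$. Therefore
\begin{equation}\label{normal}
\Delta\subseteq K_n\subseteq[-1,1]^d,\qquad
\int_\Delta|T_n(y)|^2\,dy\leq\int_{K_n}|T_n(y)|^2\,dy\leq2^dM_2(u_{\Omega_n}).
\end{equation}
Thus $T_n$ is bounded in the finite-dimensional space of affine maps, normed by $L^2(\Delta)$. Pass to a subsequence along which $T_n\to T$ and the $k$ points spanning $K_n$ converge. Let $K$ be the convex hull of their limits.

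If $y\in K_n$ for infinitely many $n$, then a limit of convex combinations shows that $y\in K$. In particular $\Delta\subseteq K$, so $K\in S_k$. If $y\notin K_n$ for infinitely many $n$, then a limit of separating hyperplanes through $y$ shows that $y$ is not interior to $K$. Hence $1_{K_n}\to1_K$ off the null set $\partial K$. By dominated convergence, $|K_n|\to|K|$ and, for bounded continuous $f$,
\[
\int f\,du_{\Omega_n}=\frac1{|K_n|}\int_{K_n}f(T_n(y))\,dy\longrightarrow\frac1{|K|}\int_Kf(T(y))\,dy.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) By \eqref{oned}, $W_2(\mu,u_{[a,b]})$ is the distance in $L^2(0,1)$ from $Q$ to $s\mapsto a+(b-a)s$. In the orthogonal basis $1,\,2s-1$, the unique affine function nearest to $Q$ is $C_0+3(2C_1-C_0)(2s-1)$. Its slope is positive by \eqref{positive}, and its values at $0$ and $1$ are the stated $a$ and $b$.

\smallskip
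(ii) Let $I=\inf_{\Omega\in S_k}W_2^2(\mu,u_\Omega)$. For all $K\in S_k$ and all affine maps $A\colon\R^d\to\R^d$,
\begin{equation}\label{lower}
\E|X-A(Y)|^2\geq I\qquad\text{whenever }X\sim\mu,\ Y\sim u_K.
\end{equation}
Indeed, this holds for invertible $A$ because $A(K)\in S_k$, and it extends to all $A$ by continuity.

A minimizing sequence has bounded second moments, since $M_2(\nu)\leq2M_2(\mu)+2W_2^2(\mu,\nu)$. Proposition \ref{p:limit} and lower semicontinuity therefore give $K\in S_k$ and an affine map $T$ with $W_2^2(\mu,T\#u_K)\leq I$. If $T$ is invertible, then $T(K)$ solves \eqref{WAA}.

Suppose that $T$ is singular. Then it is constant in some direction, and its range lies in a hyperplane. After rotating $K$, applying a rigid motion to $\mu$, and changing $T$ accordingly, we may assume that $T(y)=(B(y'),0)$ with $B$ affine. Take an optimal coupling $(X,Z)$ of $\mu$ and $T\#u_K$, and draw $Y$ from the conditional law of $u_K$ given that $T$ takes the value $Z$. Then $Y\sim u_K$ and $T(Y)=Z$, so
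\begin{equation}\label{upper}
\E|X'-B(Y')|^2+\E[X_d^2]\leq I.
\end{equation}

We now keep $X'$ and $Y'$ and resample the last coordinates. The chord $\{y_d\colon(y',y_d)\in K\}$ is an interval; call its midpoint $c(y')$ and its half-length $r(y')$. Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$, and set
\[
\xi=q(X',U),\qquad\eta_\pm=c(Y')\pm r(Y')(2U-1).
\]
Then $(X',\xi)\sim\mu$ by \eqref{resample}. Also $(Y',\eta_\pm)\sim u_K$ for both signs, because, given $Y'$, each $\eta_\pm$ is uniform on the chord. Apply \eqref{lower} to these pairs with $A(y)=(B(y'),ty_d)$. Using $\E[\xi^2]=\E[X_d^2]$ and \eqref{upper}, we get
\[
I\leq\E|X'-B(Y')|^2+\E[(\xi-t\eta_\pm)^2]\leq I-2t\,\E[\xi\eta_\pm]+t^2\,\E[\eta_\pm^2]\qquad\text{for all }t\in\R.
\]
Hence $\E[\xi\eta_+]=\E[\xi\eta_-]=0$. Subtracting, and integrating over $U$ first, gives
\begin{equation}\label{zero}
\E\left[r(Y')\int_0^1(2s-1)\,q(X',s)\,ds\right]=0.
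\end{equation}
However, both factors are almost surely positive. The first is positive because $Y$ is almost surely interior to $K$. The second is positive by \eqref{positive}, because the conditional law of $X_d$ given $X'$ almost surely has a density and a finite mean. This contradiction shows that $T$ is invertible.
\end{proof}

\begin{remark}[Weaker hypothesis on $\mu$]\label{r:graph}
Absolute continuity was used only to contradict \eqref{zero}. For any $\mu\in\cP_2(\R^d)$, that identity forces $X_d=q(X',\frac12)$ almost surely. So \eqref{WAA} has a solution whenever $\mu$ is not concentrated on the graph of a Borel function over a hyperplane. This covers all measures in $\cP_2(\R^d)$ with a nonzero absolutely continuous part, as well as the uniform measure on a sphere.
\end{remark}

\begin{remark}[Nonexistence on a graph]\label{r:counter}
It is not enough to assume, as in \cite{BH}, that the support of $\mu$ affinely spans $\R^d$; compare \cite[Remark 3.2]{COWX}. Let $d=2$ and $k=3$. Let $Z$ have density $(1-|z|)_+$, and let $h$ be the third derivative of a nonzero smooth function supported in $J=[\frac13,\frac23]$, so that $\int hp\,dz=0$ for all polynomials $p$ of degree at most two. Let $\mu$ be the law of $(Z,\e h(Z))$. We show that \eqref{WAA} has no solution for small $\e>0$.

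Let $\Omega$ be a triangle, couple $Y\sim u_\Omega$ with $Z$ in any way, and put $\delta=\|Z-Y_1\|_{L^2}$ and $\sigma=\|Y_2\|_{L^2}>0$. There is a constant $\delta_0>0$ such that no vertex of $\Omega$ has its abscissa in $J$ when $\delta<\delta_0$. To see this, note that $Y_1$ has the law of $v\cdot\Lambda$, where $v\in\R^3$ lists the abscissae and $\Lambda$ is uniform on $\conv\{e_1,e_2,e_3\}$. Along any sequence with $\delta\to0$, the vectors $v$ are bounded, since $\|v\cdot\Lambda\|_{L^2}$ is a norm. For any limit point $v$, the variable $v\cdot\Lambda$ has the law of $Z$. Comparing supports and means shows that the entries of this $v$ are $-1,0,1$, none of which lies in $J$.

If $\delta<\delta_0$, the part of $\Omega$ over $J$ is therefore empty or is the region between two affine functions. Then $\int y_2\,1_\Omega(z,y_2)\,dy_2$ is a polynomial of degree at most two for $z\in J$, so $\E[h(Y_1)Y_2]=0$ and $|\E[h(Z)Y_2]|\leq\|h'\|_\infty\delta\sigma$. If $\delta\geq\delta_0$, then $|\E[h(Z)Y_2]|\leq\|h\|_\infty\delta\sigma/\delta_0$. With $L=\max\{\|h'\|_\infty,\|h\|_\infty/\delta_0\}$ and $\e<1/L$, an optimal coupling thus gives
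\[
W_2^2(\mu,u_\Omega)\geq\e^2\E[h(Z)^2]+\delta^2+\sigma^2-2\e L\delta\sigma>\e^2\E[h(Z)^2].
\]
On the other hand, for the triangles $\conv\{(-1,0),(1,0),(0,t)\}$ we can take $Y_1=Z$, and the cost of this coupling tends to $\e^2\E[h(Z)^2]$ as $t\downarrow0$. So the infimum is not attained.
\end{remark}

\begin{remark}[The regularized problem]
The same normalization also proves \cite[Theorem 1.2]{COWX}: for every $\mu\in\cP_2(\R^d)$ and $\e>0$, the functional $W_2(\mu,u_\Omega)+\e\phi(|\Omega|)$ has a minimizer in $S_k$, where $\phi(v)=-\log v$ or $\phi(v)=v^{1-m}/(m-1)$ with $m>1$. Indeed, \eqref{normal} gives
\[
|\Omega_n|=|\det T_n|\,|K_n|\leq C_d\,M_2(u_{\Omega_n})^{d/2}.
\]
Since $\phi(v)\geq-\log v$ and $W_2(\mu,\nu)\geq M_2(\nu)^{1/2}-M_2(\mu)^{1/2}$, a minimizing sequence has bounded second moments and volumes bounded away from zero. Along the subsequence of Proposition \ref{p:limit} we then have $|\Omega_n|\to|\det T|\,|K|>0$. So $T$ is invertible, and $T(K)$ is a minimizer by lower semicontinuity.
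\end{remark}

\section{Discussion}\label{s:disc}

Splitting a polytope into a normalized shape and an affine map reduces existence for \eqref{WAA} to the invertibility of one matrix, which a single first variation decides. This proves the existence theorem of \cite{COWX} and removes its restriction on the dimension. The argument leaves the following questions open.
\begin{itemize}
\item For $d\geq2$, which empirical measures admit a solution? All of them are concentrated on graphs, so Remark \ref{r:graph} does not apply, and Remark \ref{r:counter} shows that graphs can be a real obstruction.
\item Does Theorem \ref{t:main}(ii) hold for $W_p$ with $p\neq2$? The compactness step carries over, but \eqref{upper} uses the splitting of the quadratic cost over orthogonal coordinates.
\end{itemize}

\end{document}
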